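# On the Bit Complexity of Push-Based Asynchronous Federated Learning: An Exact-Aggregation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous decentralized federated learning (ADFL) must cope with directed links, stale or discarded messages, and short payloads. The convergence theorem of Bai, Dong and Qin for this setting stops at an error floor of at least $2(\sigma^2+\zeta^2)$, which compression raises further. We remove the floor and determine the cost of compression. Our method, PushPair-ADFL, reaches any squared gradient norm $\varepsilon$ with $b$-bit messages in dimension $d$. For a fixed number of clients, it spends $O(dL\Delta/(b\varepsilon))$ connectivity windows on communication when $b\le d$. We prove a matching lower bound for all randomized algorithms and all encoders: in high dimension, once $\varepsilon$ is a small constant fraction of $\zeta^2$, any balanced cut must carry $\Omega(dL\Delta/\varepsilon)$ bits in the worst case. For $\varepsilon>\zeta^2$, no communication is needed. With a shared clock and neighbor-specific messages, the coefficient of $d/b$ is optimal up to a factor $\log^2N$ for $N$ clients.

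## 1 Introduction

Federated learning trains one model on data held by many clients. Its decentralized form has no server, and its asynchronous form lets clients compute and transmit at their own pace. Information then travels over directed links that change with time.

Bai, Dong and Qin [1] proposed PushCen-ADFL for this setting. It combines push-sum averaging, centroid compression and a buffer that keeps only recent messages. Their main theorem bounds the average squared gradient norm after $T$ events by

$$
O(1/T)+2(\sigma^2+\zeta^2)+O(\varepsilon_c^2)+O(\eta^2). \tag{1}
$$

Here $\sigma^2$ is the gradient variance, $\zeta$ the data heterogeneity, $\varepsilon_c$ the compression error and $\eta$ the stepsize. The hidden constants involve the push-sum mixing rate and assumed bounds on masses, gradients and iterates.

Three difficulties stand between (1) and a sharp result. First, the floor is real for the update rule of [1], even with exact messages (Proposition 4). Second, the usual remedies for compression and for message loss conflict. Compressed differences must all arrive, while loss-tolerant running sums are sent in full precision. Third, a lower bound for a prescribed compressor leaves open that a better encoder does far more with the same bits. This leads to our question:

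*How fast can clients reach an arbitrary accuracy when each push holds $b$ bits and may be silently discarded?*

Our contributions are the following.

- **Convergence without a floor.** PushPair-ADFL reaches every $\varepsilon>0$ under the network assumptions of [1]. It needs no bounds on masses, gradients or iterates, and $\zeta$ enters only through a logarithm (Theorem 1).
- **High-throughput aggregation.** A pairing scheme sums $M$ symbols per client in $O((M+N^5)\log N)$ expected rounds over arbitrary lossy, time-varying, strongly connected digraphs (Lemma 9).
- **A lower bound in bits.** Going a constant factor below $\zeta^2$ requires $\Omega(dL\Delta/\varepsilon)$ bits across a balanced cut, whatever the encoding (Theorem 2).

## 2 Related Work

### 2.1 Asynchronous Decentralized FL

One line of work builds on push-sum [2]. Unequal activation rates bias its asynchronous version [3]. Running sums make it robust to message loss [4], and robust gradient tracking covers nonconvex objectives [5, 6]. Recent papers treat time-varying row-stochastic networks [7] and show that Push-Pull can lose linear speedup on time-varying digraphs [8]. A second line determines optimal time complexities from link delays [9] or bandwidths [10]. The loss-tolerant methods above exchange real vectors, so they give no guarantee for a fixed bit budget.

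### 2.2 Communication-Efficient Federated Learning

Compressed methods converge exactly on fixed, reliable digraphs [11, 12, 13], and sparsification has been analyzed on time-varying digraphs for convex problems [14]. Huang et al. [15] prove nonconvex lower bounds in which the compressor is the worst member of a class. For unrestricted protocols, the classical bounds on convex problems are of order $d\log(1/\varepsilon)$ bits per client [16, 17]. Other bounds limit the bits used to report each oracle answer [18], and so do not cover clients that optimize locally before they speak. To our knowledge, no earlier result gives the product $d\cdot L\Delta/\varepsilon$ for arbitrary protocols.

## 3 Problem Formulation

Clients $1,\dots,N$, with $N\ge2$, seek a stationary point of

$$F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d,$$

from a common starting point $w^0$. Time is a sequence of events, and at most one client is activated at each event $t\ge1$. An activated client reads its buffer, makes at most $E$ stochastic gradient queries, and pushes to its out-neighbors. Every client also pushes at event $0$.

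A message is a string of $b$ bits, and its reader learns who sent it. Messages may be delayed, overwritten or dropped, and the sender is not told. The *schedule* specifies all activations and which messages are read when. It is fixed in advance and otherwise arbitrary.

The budget $b$ replaces the compression assumption of [1]. The assignment map of a $K$-centroid message can hold $b=d\lfloor\log_2K\rfloor$ bits, and we also allow much smaller $b$. The letters $c,C$ denote positive absolute constants.

## 4 Pairwise Push Asynchronous Decentralized Federated Learning

### 4.1 Overview of PushPair-ADFL

Clients round their gradients to a common lattice and sum the increments exactly. All clients therefore compute the same iterates. Set

$$
R=\lceil 5L\Delta/\varepsilon\rceil,\qquad h=\sqrt{\varepsilon/d},\qquad \beta=\max\{1,\lceil16\sigma^2/(N\varepsilon)\rceil\}.
$$

**Algorithm 1: PushPair-ADFL at client $i$.** Start with $Z_i^{-1}=Z^{-1}=0$. For $r=0,\dots,R-1$:

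1. Average $\beta$ fresh stochastic gradients at $w^r$ to obtain $\bar g_i^r$.
2. Round $\bar g_i^r/h$ to a nearest $Z_i^r\in\mathbb Z^d$, and put $U_i^r=Z_i^r-Z_i^{r-1}$.
3. Compute $Z^r=Z^{r-1}+\sum_jU_j^r$ as in Sections 4.2–4.4.
4. Put $g^r=hZ^r/N$ and $w^{r+1}=w^r-g^r/L$.

Output $\hat w$, drawn uniformly from $w^0,\dots,w^{R-1}$.

### 4.2 Additive Lattice Compression

Transmitting gradient differences is standard [19]. We encode them linearly, following Körner and Marton [20], so that relays can add encoded messages.

Let $b'=\lfloor b/4\rfloor$, choose a prime $p\in(2^{b'-1},2^{b'}]$, and put

$$
M=\left\lceil \frac{d\log(9N^2)}{\log p}\right\rceil=O\!\left(1+\frac{d\log N}{b}\right). \tag{2}
$$

Lemma 5 provides an additive map $\mathsf A:\mathbb Z^d\to\mathbb F_p^M$ that is injective on vectors of norm at most $N^2\sqrt d$.

Integer vectors $U_i$ are summed in *passes* $j=0,1,\dots$. In each pass, client $i$ sets

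$$
Y_i=\begin{cases}U_i,&\|U_i\|\le N\sqrt d,\\ U_i-N\operatorname{trunc}(U_i/N),&\text{otherwise},\end{cases}
\qquad U_i\leftarrow (U_i-Y_i)/N,
$$

where $\operatorname{trunc}$ rounds each entry toward zero. In both cases $\|Y_i\|\le N\sqrt d$. The clients compute $\sum_i\mathsf AY_i$, decode $\sum_iY_i$, and add $N^j\sum_iY_i$ to the result. They stop after a pass that leaves every $U_i=0$.

### 4.3 Buffered Neighbor Exchange

A *flood* gives every client the bitwise OR of one $b'$-bit string per client. It needs no clock (Lemma 6). One flood decides whether another pass is needed, and $NM$ floods deliver every symbol of every $\mathsf AY_i$. This is variant (a).

Variants (b) and (c) use a *clock*: clients can read the event index and know $P=B+\tau$, with $B$ and $\tau$ as in Section 4.5.1. Events are grouped into *rounds* of length $P$. A client repeats the same messages throughout a round, and *accepts* the messages it reads in the last $B$ events of that round. Variant (b) delivers all $NM$ symbols to everyone by network coding (Lemma 7).

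### 4.4 Pairwise Push Aggregation

Variant (c) adds symbols inside the network and sends different messages to different neighbors. For each of the $M$ positions it maintains *tokens* in $\mathbb F_p$ whose sum is the desired symbol. Initially each client holds one token per position. All clients know who holds which token, and ties are broken by a fixed rule.

A *stage* reduces the number of tokens per position from $k$ to $\lceil k/2\rceil$. It groups tokens of the same position into pairs. When both tokens of a pair are at one client, they are replaced by their sum. Let $q_{il}=q_{li}$ count the pending pairs held by clients $i$ and $l$, with $q_{ii}=0$. Define the *price* of link $i\to j$ by

$$
\psi_{ij}=\max_l\,(q_{il}-q_{jl})\ \ge 0. \tag{3}
$$

A stage starts with $q=0$ and runs $\lceil M/N\rceil$ *epochs*. Each epoch uses the values of $q$ and $\psi$ at its start.

1. **Reserve.** Link $i\to j$ is *armed* if $\psi_{ij}\ge4N^2$. It picks a maximizer $l$ in (3) and reserves $2N$ pairs held by $\{i,l\}$. Reservations are disjoint.
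2. **Push.** In round $s=1,\dots,2N$, each armed link carries the sender's token of its $s$-th pair. Other links carry a dummy string. A link absent from the network is simply never accepted.
3. **Commit.** Clients broadcast which links they accepted in each round. For each round they select a spanning tree of accepted links, directed toward client 1. Tokens sent on armed tree links change holder, and all other transmitted copies are deleted.
4. **Admit.** Up to $N$ new positions are opened. For each, one token is set aside if $k$ is odd. The rest are paired by a minimum-weight perfect matching, where tokens at $i$ and $l$ have weight $q_{il}$.

After the last epoch, one token of each pending pair is broadcast, which closes the pair. After $\lceil\log_2N\rceil$ stages, the $M$ remaining tokens are broadcast.

Prices and the quadratic potential used to analyze them come from backpressure routing [21, 22], which has also been applied to in-network computation [23]. Queueing pairs, with matching at admission, keeps the number of queues below $N^2$ although the usable tree changes every round.

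### 4.5 Convergence Analysis of PushPair-ADFL

#### 4.5.1 Assumptions

We keep the numbering of [1].

**Assumption 1: Smoothness.** Every $\nabla f_i$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2: Gradient oracle.** Each query uses a fresh independent sample. Its answer is unbiased, with variance at most $\sigma^2$.

**Assumption 3: Heterogeneity.** $\|\nabla f_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$.

**Assumption 4: Staleness.** A message is read at most $\tau\ge1$ events after it was sent, or never.

**Assumption 5: Connectivity.** In any $B$ consecutive events, the links whose messages are read form a strongly connected digraph.

Assumption 5 implies that each client is activated in every such window. In particular, $B\ge N$.

#### 4.5.2 Stationarity metric

An algorithm *solves* an instance if its output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$. Its *time* is the expected number of events until the output. For the lower bound, it suffices that one designated client produces the output.

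#### 4.5.3 Main theorems

**Theorem 1 (Stationarity without a floor).** Suppose Assumptions 1, 2, 4 and 5 hold, and Assumption 3 holds at the single point $w^0$. Let $0<\varepsilon\le L\Delta$ and $b\ge C(N+\log(d\tau))$. Then Algorithm 1 satisfies

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^r)\|^2\le\varepsilon,$$

and its time is

$$
O\!\left((B+\tau)\,H\left[\frac{L\Delta}{\varepsilon}+\log\Big(1+\frac{\zeta^2}{\varepsilon}\Big)\right]+\frac{B\sigma^2L\Delta}{NE\,\varepsilon^2}\right). \tag{4}
$$

The hidden constant is absolute, $M$ is given by (2), and $H$ is as follows.

| Variant | Additional requirements | $H$ |
|---|---|---|
| (a) | none | $N^2M$ |
| (b) | clock | $NM$ |
| (c) | clock, neighbor-specific messages, $b\ge N^2$ | $(M+N^5)\log N$ |

**Theorem 2 (Lower bound for all encoders).** Let $\varepsilon\le c\min\{L\Delta,\zeta^2\}$. Fix a schedule, a horizon $T$, and a set $S$ of clients with $N/3\le|S|\le2N/3$. In the first $T$ events, let $m$ messages from $S$ be read outside $S$, and let $Q\ge1$ be $E$ times the number of activations. Suppose that $d\ge C\frac{L\Delta}{\varepsilon}\log\frac{QL\Delta}{\varepsilon}$, and that

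$$
mb\le c\,\frac{dL\Delta}{\varepsilon}\qquad\text{or}\qquad Q\le c\,\frac{\sigma^2L\Delta}{\varepsilon^2}. \tag{5}
$$

Then no randomized algorithm solves every instance satisfying Assumptions 1–3 in time at most $T/4$. This holds even if clients know the schedule, share randomness, and send unlimited messages on all other links.

**Corollary 3.** Let $B\ge N$, $\tau\ge\lceil B/N\rceil$, $b\le d$ and $\varepsilon\le c\min\{L\Delta,\zeta^2\}$. Suppose $d\ge C\frac{L\Delta}{\varepsilon}\log(NEd+\sigma^2/\varepsilon)$. On some schedule satisfying Assumptions 4–5, every algorithm that solves all instances has worst-case time

$$
\Omega\!\left(\frac{BL\Delta}{\varepsilon}\left[\frac db+\frac{\sigma^2}{NE\varepsilon}\right]\right). \tag{6}
$$

The next statement explains why we changed the algorithm.

**Proposition 4.** Run the update rule of [1] with exact gradients, exact messages, and neither pruning nor regularization. On a three-client instance satisfying Assumptions 1–5, its reference sequence satisfies $\liminf_t\|\nabla F(\bar w^t)\|^2\ge\zeta^2/21$ for every sufficiently small stepsize.

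## 5 Discussion of the Bounds

**Comparison with (1).** Ignoring the additive logarithm, (4) gives accuracy

$$
O\!\left(\sqrt{\frac{B\sigma^2L\Delta}{NET}}+\frac{(B+\tau)HL\Delta}{T}\right)
$$

in time $T$. Both terms vanish as $T$ grows, and the network enters polynomially. For $B=O(N)$, the first term is the rate of SGD with $ET$ samples.

**Sharpness.** Assume the conditions of Theorem 1 and Corollary 3, together with $\tau=O(B)$ and $\log(1+\zeta^2/\varepsilon)=O(L\Delta/\varepsilon)$.

- The noise terms of (4) and (6) agree up to an absolute constant.
- For fixed $N$, all three variants match (6) with no logarithmic loss.
- For $N^2\le b\le d/N^5$, variant (c) matches (6) up to $O(\log^2N)$.

**A threshold at the old floor.** If $\varepsilon>\zeta^2$, one client can solve the problem alone, by Lemma 10 applied to its own minibatch gradients. If $\varepsilon\le c\zeta^2$, Theorem 2 already demands $\Omega(dL\Delta/\varepsilon)$ bits. Thus the accuracy promised by (1) needs no communication, while a constant factor below $\zeta^2$ needs a constant number of bits per coordinate for each of $L\Delta/\varepsilon$ steps.

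**Limitations.** Clients must know $N,L,\Delta,\sigma$, and each model update waits for all of them. We do not claim that the term $N^5$ or the factor $\log^2N$ is necessary. Local arithmetic is not charged, and $\mathsf A$ is decoded by search. Coordinatewise residues give fast decoding, with $\log(Nd)$ in place of $\log N$ in (2). We report no experiments.

## 6 Conclusion

Short messages and lossy buffers need not cause an error floor in ADFL. Below the heterogeneity level and in high dimension, the cost of compression is instead a term proportional to $dL\Delta/(b\varepsilon)$ in the running time. PushPair-ADFL attains this order, and no encoder improves on it.

## A Appendix Overview

- Appendix B bounds the time of one pass.
- Appendix C proves Theorem 1 and Proposition 4.
- Appendix D proves Theorem 2 and Corollary 3.

No lemma of [1] is used.

## B Communication Analysis

The condition $b\ge C(N+\log(d\tau))$ ensures that $b'\ge N$, $2^{b'}\ge\tau+3$ and $p>2N^2\sqrt d$.

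**Lemma 5 (Additive encoding).** The map $\mathsf A$ of Section 4.2 exists.

*Proof.* Unit cubes centered at the integer points of norm at most $2N^2\sqrt d$ lie in a ball of radius $(2N^2+\frac12)\sqrt d$. This ball has volume at most $(\sqrt{2\pi e}\,(2N^2+\frac12))^d\le(9N^2)^d\le p^M$. So there are fewer than $p^M$ nonzero such points, and each is nonzero modulo $p$.

A uniform matrix in $\mathbb F_p^{M\times d}$ annihilates a given one of them with probability $p^{-M}$. Hence some matrix annihilates none. Taking differences gives injectivity. ∎

**Lemma 6 (Flooding without a clock).** Successive floods can be run so that each ends, at all clients, within $(N-1)P$ events of the last contribution to it.

*Proof.* **Step 1: protocol.** A client working on flood $s$ pushes four fields: $s\bmod 2^{b'}$, the OR of the strings it has heard, the set of their owners, and the result of flood $s-1$. It contributes its own string when that is ready, and merges messages numbered $s$. It finishes when its owner set is full, or when it reads a message numbered $s+1$, which contains the result. It finishes at most one flood per activation.

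**Step 2: numbering.** No client finishes flood $s$ before all have contributed to it. Current numbers therefore differ by at most one. By Assumption 4, a message read during flood $s$ has its number in $[s-\tau-1,s+1]$, so the residue identifies it.

**Step 3: time.** Suppose all clients have contributed by event $t$, and fix an owner $i$. Let $I$ contain the clients that have recorded $i$ or finished flood $s$. If $I$ is not everyone, some client outside $I$ reads a message from $I$ during $(t+\tau,t+P]$. This message was sent after $t$.

Unless its reader has already finished flood $s$, the message is numbered $s$ and records $i$, or is numbered $s+1$. In every case $I$ grows. Repeating this $N-1$ times, simultaneously for all $i$, proves the claim. ∎

With a clock, Assumption 4 shows that accepted messages were sent in the current round. By Assumption 5, the accepted links of each round are strongly connected. A flood then takes $N-1$ rounds of forwarding the current OR.

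The next lemma is Haeupler's argument [24], included for completeness.

**Lemma 7 (Broadcast).** With a clock, $k$ strings of $b'$ bits with known holders reach all clients in $O(k+N)$ expected rounds.

*Proof.* Treat the strings in blocks of at most $N$. In each round, every client sends a uniformly random $\mathbb F_2$-combination of what it knows about the block, together with its coefficient vector.

For a nonzero binary vector $\mu$, call a client *aware* if it knows a combination whose coefficients are not orthogonal to $\mu$. Some client starts aware. Until all are aware, an accepted link leaves the aware set in each round, and it makes its reader aware with probability $1/2$.

By Hoeffding's inequality, all are aware after $8N$ rounds except with probability $e^{-9N/4}$. A union bound over $\mu$ shows that all clients have full rank with probability at least $1/2$. One flood tests this, and the block is repeated on failure. ∎

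Call a spanning tree of the complete digraph an *in-tree* if it is directed toward client 1. Let $\omega$ be the least total price of an in-tree.

**Lemma 8 (Pairing).** Every $q_{il}$ is at most $\omega$. Every even collection of tokens has a perfect matching of weight at most $\omega$.

*Proof.* Take an in-tree of price $\omega$. By (3), $q_{il}\le q_{jl}+\psi_{ij}$ for all $i,j,l$. Move $i$, and then $l$, along the tree to their first common ancestor, where $q$ is zero. This shows that $q_{il}$ is at most the total price of the tree path between $i$ and $l$.

Now use the standard pairing on trees. Work from the leaves, pair the tokens present at each vertex, and pass at most one token to its parent. The resulting paths are edge-disjoint, so their prices sum to at most $\omega$. ∎

**Lemma 9 (Summation).** In each variant, a pass takes $O(PH)$ expected events once all clients are ready, conditionally on the past.

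*Proof.* Variants (a) and (b) follow from Lemmas 6 and 7. Consider variant (c).

**Step 1: correctness.** An armed link that picks $\{i,l\}$ has $q_{il}\ge4N^2$. Only links leaving $i$ or $l$ can pick $\{i,l\}$, and there are fewer than $2N$ of them. Disjoint reservations therefore exist. Every token has exactly one holder after each commit, so the sum at each position is preserved.

**Step 2: drift.** View $q$ as a vector indexed by unordered pairs of distinct clients, and let $\delta$ be its change in one epoch. There are at most $2N^2$ transfers and $N^2/2$ new pairs. Hence $\|\delta\|_2\le\|\delta\|_1\le5N^2$.

A transfer on $i\to j$ contributes $-\psi_{ij}$ to $\langle q,\delta\rangle$. Each of the $2N$ selected trees has price at least $\omega$, of which unarmed links account for at most $4N^3$. By Lemma 8, admissions contribute at most $N\omega$. Thus

$$\langle q,\delta\rangle\le-2N(\omega-4N^3)+N\omega=-N\omega+8N^4 .$$

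Lemma 8 also gives $\|q\|_2\le N\omega$. Therefore

$$\|q+\delta\|_2^2\le\|q\|_2^2-2\|q\|_2+41N^4 .$$

The norm cannot increase when $\|q\|_2\ge21N^4$, and otherwise it increases by at most $5N^2$. So $\|q\|_2\le23N^4$ after every epoch, and at most $23N^5$ pairs remain at the end.

**Step 3: time.** In an epoch, each client reports $2N^2$ acceptance bits. Since $b\ge N^2$, these form $O(N)$ strings in total. By Lemma 7, an epoch takes $O(N)$ expected rounds, and closing the remaining pairs takes $O(N^5)$. A stage thus takes $O(M+N^5)$ expected rounds. There are $\lceil\log_2N\rceil$ stages, followed by one broadcast and one flood. ∎

## C Detailed Convergence Analysis

### C.1 Key Lemma

**Lemma 10 (Descent).** If $w^{r+1}=w^r-g^r/L$ and $e^r=g^r-\nabla F(w^r)$, then

$$\sum_{r<R}\|\nabla F(w^r)\|^2\le2L\Delta+\sum_{r<R}\|e^r\|^2 .$$

*Proof.* Smoothness gives

$$F(w^{r+1})-F(w^r)\le-\frac{\langle\nabla F(w^r),g^r\rangle}{L}+\frac{\|g^r\|^2}{2L}=\frac{\|e^r\|^2-\|\nabla F(w^r)\|^2}{2L}.$$

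Sum over $r$. ∎

### C.2 Proof of Theorem 1

**Step 1: accuracy.** Summation is exact, so $Z^r=\sum_iZ_i^r$. Rounding gives $\|hZ_i^r-\bar g_i^r\|\le\sqrt\varepsilon/2$. The errors $\xi_i^r=\bar g_i^r-\nabla f_i(w^r)$ are conditionally independent and centered, with $\mathbb E\|\xi_i^r\|^2\le N\varepsilon/16$. By Minkowski's inequality, $\mathbb E\|e^r\|^2\le(\frac12+\frac14)^2\varepsilon$.

Lemma 10 now bounds the average squared gradient norm by $(\frac25+\frac9{16})\varepsilon\le\varepsilon$. It also follows that $\sum_{r<R}\mathbb E\|g^r\|^2\le4R\varepsilon$.

**Step 2: number of passes.** Put $X_r=\sum_i\|U_i^r\|^2/d$. Each pass divides a remaining norm by at least $N$, and clears it if it is at most $N\sqrt d$. So iteration $r$ uses at most $1+\frac12\log_N(1+X_r)$ passes.

For $r\ge1$, smoothness gives

$$h\|U_i^r\|\le\sqrt\varepsilon+\|\xi_i^r\|+\|\xi_i^{r-1}\|+\|g^{r-1}\| .$$

Since $h^2d=\varepsilon$, we obtain $\sum_{r\ge1}\mathbb EX_r\le4N(5+N/8)R\le11N^2R$. By Jensen's inequality, these iterations use $O(R)$ passes in expectation.

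For $r=0$, we have $\|\nabla f_i(w^0)\|\le\zeta+\sqrt{2L\Delta}$. Hence $\mathbb EX_0=O(N^2+N(\zeta^2+L\Delta)/\varepsilon)$. This adds $O(R+\log(1+\zeta^2/\varepsilon))$ expected passes.

**Step 3: time.** In each iteration, sampling takes $O(P+B\beta/E)=O(P+B\sigma^2/(NE\varepsilon))$ events. By Lemma 9, each pass that is started has conditional expected duration $O(PH)$. Summing over iterations and passes gives (4). ∎

### C.3 Proof of Proposition 4

Take $d=1$ and $f_i(w)=\frac L2(w-\theta_i)^2$ with $\theta=(0,-\zeta/L,\zeta/L)$, so that $F'(w)=Lw$. Use the links $1\to2$, $1\to3$, $2\to3$ and $3\to1$. Activate clients $1,2,3$ cyclically, with immediate delivery.

Over one cycle, the masses after aggregation evolve by

$$y_1'=\tfrac13y_1+\tfrac12y_3,\qquad y_2'=\tfrac12y_2+\tfrac13y_1',\qquad y_3'=\tfrac12y_3+\tfrac13y_1'+\tfrac12y_2' .$$

This nonnegative linear map is primitive and fixes $(3,2,4)$. The masses therefore converge to a positive multiple of that vector.

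Let $\alpha=(1-\eta L)^E\in(0,1)$. One cycle acts on the three models as an affine $\alpha$-contraction in the maximum norm, with convergent coefficients. The models thus converge to the solution of

$$u=\alpha\Pi u+(1-\alpha)\theta,\qquad \Pi=\begin{pmatrix}1/3&0&2/3\\1/2&1/2&0\\1/4&1/4&1/2\end{pmatrix}.$$

The stationary law of $\Pi$ is $(3,2,4)/9$. As $\eta\to0$, every entry of $u=(1-\alpha)\sum_j\alpha^j\Pi^j\theta$ therefore tends to $2\zeta/(9L)$. The reference $\bar w^t$ is a convex combination of recent models, and $4/81>1/21$. ∎

## D Detailed Analysis of the Lower Bound

A stationary point of our instance is reached by opening $n$ locks in order. Clients in $S$ can find the keys, but only the other clients can use them. Each key is a fresh random direction that must be matched to constant correlation, and this costs $\Omega(d)$ bits.

Random rotations and soft projection come from [25], and Bernoulli hiding comes from [26]. The new ingredient is a separate variable for the keys. In the usual chain, queries have norm of order $\sqrt n$, so correlation of order $1/\sqrt n$ already exposes the next direction.

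### D.1 Notation and Construction

Write $w=(x,z)\in\mathbb R^{\lceil d/2\rceil}\times\mathbb R^{\lfloor d/2\rfloor}$ and take $w^0=0$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in the first factor. Independently, let $a_1,\dots,a_n$ be independent uniform unit vectors in the second factor. Define

$$\rho_\varrho(x)=\frac{x}{\sqrt{1+\|x\|^2/\varrho^2}},\qquad y_k=\langle v_k,\rho_\varrho(x)\rangle,\qquad t_k=\langle a_k,\rho_1(z)\rangle .$$

Fix smooth nondecreasing functions $\Gamma,\kappa,\Phi:\mathbb R\to[0,\infty)$ whose derivatives have compact support, such that:

- $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac12,\infty)$;
- $\kappa'\ge2$ on $[-1,2]$;
- $\Phi=0$ on $(-\infty,1]$ and $\Phi'\ge5+4(1+\sup\kappa)$ on $[2,5]$.

The convex sets $\mathcal C_k=\{y:\ y_j\ge5\text{ for }j<k,\ y_k\le2\}$ are at mutual distance at least $3$. Hence the gates

$$\chi_k(y)=\big(1-\operatorname{dist}(y,\mathcal C_k)^2\big)_+^2$$

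have supports at mutual distance at least $1$. They satisfy $\|\nabla\chi_k\|\le4$. Put

$$
F_0=\tfrac14\|w\|^2-\sum_k\Phi(y_k),\qquad F_{\rm key}=-\sum_k\chi_k(y)\,t_k,\qquad F_{\rm lock}=-\sum_k\chi_k(y)\Gamma(t_k)\kappa(y_k).
$$

Let $\tilde F=F_0+F_{\rm key}+F_{\rm lock}$. Regard $\tilde F-\frac14\|w\|^2$ as a function of $(y,t)$, and let $g$ be its gradient in $y$. Then $\|g\|\le C_0\sqrt n$ for an absolute constant $C_0\ge1$. Set $\varrho=8C_0\sqrt n$.

The local objectives are

$$\tilde f_i=F_0+\frac N{|S|}F_{\rm key}\quad(i\in S),\qquad \tilde f_i=F_0+\frac N{N-|S|}F_{\rm lock}\quad(i\notin S),$$

and their average is $\tilde F$. Clients in $S$ receive exact gradients. For the others, each query multiplies the lock term by $\xi/\nu$, where $\xi\sim\mathrm{Bernoulli}(\nu)$ is a fresh coin.

### D.2 Key Lemmas

**Lemma 11 (Regularity).** For an absolute constant $C_1\ge1$, every $\tilde f_i$ is $C_1$-smooth, $\|\nabla\tilde f_i-\nabla\tilde F\|\le C_1$, and $\tilde F(0)-\inf\tilde F\le C_1n$. The oracle is unbiased, with variance at most $C_1^2(1-\nu)/\nu$.

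*Proof.* The squared distance to a closed convex set has a $2$-Lipschitz gradient. So each $\nabla\chi_k$ is Lipschitz with an absolute constant.

Consider $F_{\rm key}$ and $F_{\rm lock}$ as functions of $y$ and of $\rho_1(z)$, which ranges over the open unit ball. Near any point, at most one gate is nonzero. Their values, gradients and gradient Lipschitz constants are therefore $O(1)$. The function $\sum_k\Phi(y_k)$ has an $O(1)$-Lipschitz gradient of norm $O(\sqrt n)$.

With $s=\sqrt{1+\|x\|^2/\varrho^2}$, the Jacobian of $\rho_\varrho$ is

$$D\rho_\varrho(x)=\frac1s\Big(I-\frac{\rho_\varrho(x)\rho_\varrho(x)^\top}{\varrho^2}\Big). \tag{7}$$

It has norm at most $1$ and is $O(1/\varrho)$-Lipschitz. Since $\varrho\ge\sqrt n$, the chain rule gives $O(1)$-smoothness in $w$.

The heterogeneity and variance bounds follow because $\nabla F_{\rm key}$ and $\nabla F_{\rm lock}$ are $O(1)$, and their coefficients are at most $3$. Finally, $\tilde F(0)=0$ and $\tilde F\ge-n\sup\Phi-1-\sup\kappa$. ∎

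**Lemma 12 (Large gradient).** If $y_n\le1$, then $\|\nabla\tilde F(w)\|\ge1/12$.

*Proof.* **Step 1: reduction.** If $\|x\|\ge\varrho$, then $\|\nabla_x\tilde F\|\ge\varrho/4-C_0\sqrt n\ge1$. Otherwise $1\le s^2\le2$ and $|\langle y,g\rangle|\le\varrho^2/8$. By (7),

$$s\,\langle v_j,\nabla_x\tilde F\rangle=g_j+\lambda y_j,\qquad \lambda=\frac{s^2}4-\frac{\langle y,g\rangle}{\varrho^2}\in\Big[\frac18,\frac58\Big]. \tag{8}$$

**Step 2: a coordinate in $[2,5]$.** If $y_j\in[2,5]$, then $g_j\le-\Phi'(y_j)+4(1+\sup\kappa)\le-5$. So (8) is at most $-1$, and we are done.

Otherwise, let $k$ be the first index with $y_k<2$. It exists because $y_n\le1$. Then $y$ is interior to $\mathcal C_k$, so near $y$ we have $\chi_k=1$ and all other gates vanish.

**Step 3: the key is in place.** If $t_k\ge\frac12$, then $g_k\le-\kappa'(y_k)\le0$. For $j=k$, expression (8) is at most $-\frac34$ when $y_k\in[-1,2)$, and at most $-\frac18$ when $y_k<-1$. The gradient norm is thus at least $1/(8\sqrt2)\ge1/12$.

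**Step 4: the key is not in place.** Let $t=t_k<\frac12$. Put $u=\sqrt{1+\|z\|^2}$ and $\mu=1+\Gamma'(t)\kappa(y_k)\ge1$. Then $G=\nabla_z\tilde F=z/2-\mu(a_k-t\rho_1(z))/u$, so

$$u\langle a_k,G\rangle=\frac{tu^2}2-\mu(1-t^2),\qquad \langle z,G\rangle=\frac{\|z\|^2}2-\frac{\mu t}{u^2}.$$

There are three cases.

- If $\|z\|<1$, then $u^2<2$ and $t^2<\frac12$. For either sign of $t$, the first expression is at most $-\frac14$. Hence $\|G\|\ge1/(4\sqrt2)$.
- If $\|z\|\ge1$ and $\mu t\le u^2/4$, the second expression is at least $\|z\|/4$. Hence $\|G\|\ge\frac14$.
- If $\mu t>u^2/4$, then $0<t<\frac12$ and $\mu>u^2/2$. The first expression is at most $-u^2/8$. Hence $\|G\|\ge\frac18$. ∎

Define an *ideal run* with a counter $k$, initially $0$. At a query by a client outside $S$, first increase $k$ by one if $k<n$, $\xi=1$ and $t_{k+1}>\frac14$. Answer every query with $v_j$ replaced by $0$ for $j>k$, and with $F_{\rm lock}$ restricted to its first $k$ terms.

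Treat the output as one more query that leaves the counter unchanged. Call a query *lucky* if its true coordinates satisfy $y_j>1$ for some $j>k^-$, where $k^-$ is the counter just before the query.

**Lemma 13 (Coupling).** A query that is not lucky receives the same answer in the ideal and real runs.

*Proof.* We have $y_j\le1$ for all $j>k^-$, both before and after the replacement. So $\Phi$ and $\Phi'$ vanish at these coordinates. Moreover,

$$\operatorname{dist}(y,\mathcal C_j)^2=\sum_{l<j}(5-y_l)_+^2+(y_j-2)_+^2 .$$

Thus the gates with $j\ge k^-+2$ vanish locally, and the other gates depend locally only on $y_1,\dots,y_{k^-}$. This settles $F_0$, $F_{\rm key}$ and every lock term except number $k^-+1$.

If the counter increases, that term is included with the true $v_{k^-+1}$. If it does not, then either $\xi=0$, or $\Gamma$ and $\Gamma'$ vanish at $t_{k^-+1}$. In both cases the term contributes nothing. ∎

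### D.3 Proof of Theorem 2

We use the spherical cap bound [27, Lemma 2.2]: if $v$ is uniform on the unit sphere of $\mathbb R^D$ and $\|e\|\le1$, then $\Pr(\langle v,e\rangle>t)\le \exp(-Dt^2/2)$ for $t>0$.

**Step 1: scaling.** Put

$$\gamma=24\sqrt\varepsilon,\qquad n=\Big\lfloor\frac{L\Delta}{C_1^2\gamma^2}\Big\rfloor,\qquad \nu=\min\Big\{1,\frac{C_1^2\gamma^2}{\sigma^2}\Big\},\qquad f_i(w)=\frac{C_1\gamma^2}{L}\tilde f_i\Big(\frac{Lw}{C_1\gamma}\Big),$$

with $\nu=1$ if $\sigma=0$. For small $c$ and large $C$, we have $1\le n\le d/4$, $n=\Theta(L\Delta/\varepsilon)$ and $C_1\gamma\le\zeta$. Lemma 11 then gives Assumptions 1–3. Lemma 12 gives $\|\nabla F\|^2\ge4\varepsilon$ wherever the rescaled point has $y_n\le1$.

We now analyze the first $T$ events of the ideal run, in rescaled coordinates.

**Step 2: lucky queries are rare.** Condition on the algorithm's seed, the coins and the keys, and fix $j$. Every query made while the counter is below $j$ is determined by $v_1,\dots,v_{j-1}$. Given these vectors, $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\|\rho_\varrho(x)\|\le\varrho$, a union bound gives

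$$\Pr(\text{some query is lucky})\le n(Q+1)\,e^{-d/(8\varrho^2)}\le\tfrac18 .$$

The last inequality uses $\varrho^2=O(n)$ and the assumption on $d$.

**Step 3: few bits cannot open all locks.** Condition instead on the seed, the coins and all $v_j$. Fix a string in $\{0,1\}^{mb}$. Run only the clients outside $S$, with ideal answers, and feed them this string as their messages from $S$. This isolated run is well defined, because the schedule is fixed and only these clients move the counter.

While the counter equals $j-1$, their answers involve no keys other than $a_1,\dots,a_{j-1}$. Fix these keys, and suppose the counter reaches $j-1$. The later queries, on the hypothesis that the counter does not move again, form a list of at most $Q$ points independent of $a_j$. The counter reaches $j$ only if one of these points has $t_j>\frac14$.

The keys live in dimension at least $d/3$. This event therefore has conditional probability at most $Qe^{-d/96}\le e^{-d/200}$. Hence the isolated run reaches $n$ with probability at most $e^{-nd/200}$.

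Outside $S$, the full ideal run coincides with the isolated run for the string actually sent. A union bound over all strings gives

$$\Pr(\text{the counter reaches }n)\le2^{mb}e^{-nd/200}.$$

Under the first condition in (5), with $c$ small, we have $mb\le nd/400$. The probability is then at most $\frac18$.

**Step 4: few samples cannot open all locks.** Each increase of the counter needs a coin equal to $1$. By Markov's inequality, the counter reaches $n$ with probability at most $\nu Q/n$. Under the second condition in (5), this is at most $\frac18$.

**Step 5: conclusion.** Under either condition, with probability at least $\frac34$ no query is lucky and the counter stays below $n$. By Lemma 13, the real run then equals the ideal run. Any output produced by event $T$ has $y_n\le1$.

Suppose the algorithm has time at most $T/4$ on every instance. By Markov's inequality, it produces its output by event $T$ with probability at least $\frac34$. So $\|\nabla F(\hat w)\|^2\ge4\varepsilon$ with probability at least $\frac12$ over the instance and the run. Some fixed instance therefore has $\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon$. ∎

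### D.4 Proof of Corollary 3

Use the directed ring. Activate client $i$ at events $jB+\lceil iB/N\rceil$ for $j\ge0$, and let it read its predecessor's latest message. Assumptions 4 and 5 hold.

Let $S=\{1,\dots,\lfloor N/2\rfloor\}$. For $T=kB$, we have $m=k$ and $Q=NEk$. With $c$ from Theorem 2, choose

$$k=\Big\lfloor \frac{cL\Delta}{\varepsilon}\max\Big\{\frac db,\frac{\sigma^2}{NE\varepsilon}\Big\}\Big\rfloor\ge1 .$$

Then (5) holds. Also $Q\le(NEd+\sigma^2/\varepsilon)L\Delta/\varepsilon$ and $L\Delta/\varepsilon\le d$, so the dimension condition of Theorem 2 follows from that of the corollary. The worst-case time therefore exceeds $kB/4$, which gives (6). ∎
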